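# Fading Surrogate Learning: Square-Root Regret in Unknown Adversarial MDPs without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning in Markov Decision Processes (MDPs) models control under losses that change arbitrarily over time. For one uninterrupted trajectory with bandit feedback, $\sqrt T$ regret has been established when the transition kernel is given and every policy visits every state with probability bounded away from zero. Episodic algorithms need neither assumption, but they depend on resets. In this work, we show that all three requirements can be dropped together. We introduce Fading Surrogate Learning (FSL), which plans with moving averages of past observations and never estimates a visiting probability. In an unknown MDP with $S$ states, $A$ actions and mixing time $\tau$, its regret is $\tilde O(\tau^{7/4}\sqrt{SAT}+\tau^3S^2A)$. For $m$ cooperating agents with arbitrarily correlated transitions, the leading term becomes $\tilde O(\tau^{7/4}\sqrt{S(1+A/m)T})$ per agent. A lower bound shows that this term is optimal in $S$, $A$, $m$ and $T$ up to logarithms.

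## Introduction

Many control systems, such as queues and inventories, run without interruption while their operating costs keep changing. The online MDP of Even-Dar, Kakade, and Mansour (2009) describes this situation. The dynamics are fixed and mix in time $\tau$ under every policy, an adversary chooses the losses, and the learner competes with the best stationary policy.

When only the incurred losses are observed, Neu et al. (2014) obtained regret $\tilde O(\sqrt{\tau^3AT/\beta})$. Their algorithm must know the kernel. It also needs a lower bound $\beta\le 1/S$ on the stationary probability of every state under every policy. This excludes any MDP in which some policy avoids some state. To our knowledge, it has remained open whether $\sqrt T$ regret survives when either assumption is removed.

Another line of work handles unknown kernels and rare states in episodic MDPs, for one agent (Jin et al. 2020) and for teams (Lancewicki, Rosenberg, and Mansour 2022). Its guarantees do not transfer to a continuing process. Cutting time into artificial episodes loses order $\tau$ at each cut, and balancing this loss against the episodic regret gives $T^{2/3}$ at best.

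There are two obstacles to a direct solution. First, importance weighting needs visiting probabilities, which are unknown and may be tiny. Second, there is no final step that keeps optimistic values bounded. A bonus large enough to cover the uncertainty at an unexplored state enlarges the range of the value function, and hence the uncertainty itself.

We resolve both with **Fading Surrogate Learning** (FSL). It keeps a surrogate loss that moves toward the observations at each visit and otherwise fades toward an optimistic value. Rare observations stay in the surrogate longer, which replaces importance weighting. In the planning model, unexplored actions return to a fixed anchor state, which bounds the values. We prove that FSL has the optimal dependence on $S$, $A$, $T$ and the number of agents. With a known kernel, our bound also removes $\beta$ without increasing the power of $\tau$.

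### Related Works

With a known kernel and full information, Even-Dar, Kakade, and Mansour (2009) obtained $\tilde O(\tau^2\sqrt T)$ by running an experts algorithm at each state. Dick, György, and Szepesvári (2014) improved the dependence on $\tau$. Sublinear regret under bandit feedback goes back to Yu, Mannor, and Shimkin (2009). Without mixing, regret $\tilde\Omega(T^{2/3})$ is unavoidable (Dekel et al. 2014).

In episodic MDPs, the optimal dependence on $S$ was reached recently (Kulkarni et al. 2026; Li and Tsuchiya 2026; Zhang 2026). Lancewicki, Rosenberg, and Mansour (2022) introduced episodic cooperation under shared randomness and identified the factor $S(1+A/m)$ for known kernels.

FSL uses several existing techniques. The policy update combines per-state experts with fixed share (Herbster and Warmuth 1998). The warm-up follows Kearns and Singh (2002), and delaying estimates by a mixing window follows Neu et al. (2014). Correcting an approximate model through a learned reward appears in Rakhsha et al. (2022). Waiting times replace inverse probabilities in geometric resampling (Neu and Bartók 2013), and our fading acts like implicit exploration (Kocák et al. 2014).

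## Preliminary

This section defines the MDP, the cooperation model and the regret.

### Online MDP

There are $S$ states and $A\ge2$ actions. We write $z=(x,a)$ for a state-action pair, $P_z$ for the law of its successor, and $P_zV=\sum_{x'}P_z(x')V(x')$. A stationary, possibly randomized policy $\pi$ induces a kernel $P^\pi$ on states. Our only structural assumption is that, for a known integer $\tau$,

$$\|(P^\pi)^\tau(x,\cdot)-(P^\pi)^\tau(x',\cdot)\|_{\rm TV}\le \tfrac12\qquad\text{for all }\pi,x,x'. \tag{1}$$

This is weaker than the one-step contraction assumed by Neu et al. (2014), and it allows transient states.

By (1), each $\pi$ has a unique stationary law $\mu^\pi$ on pairs, and the distance to it after $j$ transitions is at most $2^{-\lfloor j/\tau\rfloor}$. Summing this bound shows that the bias function of $\pi$ for a $[0,1]$-valued loss has span (maximum minus minimum) at most $2\tau$.

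### Cooperating Agents

Losses $\ell_1,\dots,\ell_T$, mapping pairs to $[0,1]$, are fixed in advance. All $m$ agents start at the same state and are never reset. At time $t$, agent $i$ takes a pair $z_{t,i}$ and observes only $\ell_t(z_{t,i})$ and its next state $x_{t+1,i}$. Observations are shared.

Given the past and all current pairs, $x_{t+1,i}$ has law $P_{z_{t,i}}$. The successors of different agents may be correlated arbitrarily. One example is *shared randomness*: at each time, one successor is drawn independently for each pair, and all agents taking that pair move there. The regret is

$$R_T=\max_i\mathbb E\sum_{t=1}^T\ell_t(z_{t,i})-\min_\pi\mathbb E^\pi\sum_{t=1}^T\ell_t(z_t).$$

The classical problem is the case $m=1$.

## Fading Surrogate Learning: Optimism without Importance Weights

If $m>A$, we use the observations of only $A$ agents and let the others follow the same policy. This changes $1+A/m$ by at most a factor of two, so we assume $m\le A$ for the upper bound.

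For sufficiently large absolute constants $C_0$ and $C_1$, set

$$L=\lceil C_0\ln(\tau SAT)\rceil,\quad H=\tau L,\quad B=512\tau,\quad n=16\tau,\quad n_0=2B^2(S+L),$$

$$\alpha=\frac1{B^2L},\qquad r=\frac{S(2+AL/m)}{\alpha H},\qquad \Gamma=B^2+rB\sqrt{HL},$$

$$\eta=L\sqrt{\frac H{\Gamma T}},\qquad \lambda=\eta B\sqrt{HL},\qquad \rho=C_1\lambda,\qquad \gamma=e^{-L}.$$

A pair is *unknown* until agent 1 has taken it $n_0$ times. From then on, $\hat P_z$ is the empirical law of those $n_0$ successors and never changes. FSL first finds an anchor state from which unknown pairs are hard to reach.

> **Algorithm 1: Warm-up**
>
> 1. From the current state of agent 1, use backward induction with $\hat P$ to maximize the probability of taking an unknown pair within $n$ steps.
> 2. If the maximum exceeds $1/32$, follow the maximizer for $n$ steps and return to line 1. The other agents act arbitrarily.
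> 3. Otherwise, output the current state as the anchor $x_\circ$.

The remaining time is divided into blocks $0,1,\dots,K$ of length $H$ and a remainder of fewer than $H$ steps. Let $U_k$ be the set of unknown pairs at the start of block $k-1$. Given a surrogate loss $\hat\ell_k$, the planning model for block $k$ has loss and kernel

$$c_k=\hat\ell_k-2\tau\mathbf 1_{U_k},\qquad \tilde P_{k,z}=\begin{cases}\hat P_z,&z\notin U_k,\\ \delta_{x_\circ},&z\in U_k.\end{cases}$$

We evaluate the policy $\pi_k$ in this model. That is, we solve the linear equations

$$\Delta_k(z)=c_k(z)+\tilde P_{k,z}V_k-V_k(x)-g_k,\qquad \sum_a\pi_k(a\mid x)\Delta_k(x,a)=0 \tag{2}$$

for a gain $g_k$, a value function $0\le V_k\le B$ and an advantage $\Delta_k$. If no such solution exists, all three are set to zero. In either case, $|\Delta_k|\le2B$. The next policy is

$$\pi_{k+1}(a\mid x)=(1-\gamma)\frac{\pi_k(a\mid x)e^{-\eta\Delta_k(x,a)}}{Z_k(x)}+\frac\gamma A,\qquad Z_k(x)=\sum_a\pi_k(a\mid x)e^{-\eta\Delta_k(x,a)}. \tag{3}$$

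A visit $z_{t,i}=z$ in block $k$ produces the observation

$$y_{t,i}=\mathbf 1\{z\notin U_k\}\big(\ell_t(z)+V_k(x_{t+1,i})-\hat P_zV_k\big).$$

With the weight $\omega_k(z)=1/(2m\pi_k(a\mid x)+L)$, the surrogate is updated by

$$\hat\ell_{k+2}(z)=\operatorname{clip}_{[-4,4]}\Big[\hat\ell_k(z)+\alpha\omega_k(z)\sum_{t,i:\,z_{t,i}=z}\big(y_{t,i}-\hat\ell_k(z)\big)-\rho\big(\hat\ell_k(z)+2\big)\Big], \tag{4}$$

where $t$ ranges over block $k$.

> **Algorithm 2: Fading Surrogate Learning**
>
> 1. Run Algorithm 1. Let $\pi_0=\pi_1$ be uniform, and set $\Delta_0=0$ and $\hat\ell_1=\hat\ell_2=0$. Play $\pi_0$ in block 0.
> 2. For $k=1,\dots,K$:
>    - Solve (2) and compute $\pi_{k+1}$ by (3).
>    - In block $k$, all agents draw their actions independently from $\pi_k$.
>    - Compute $\hat\ell_{k+2}$ by (4).

When $P$ is known, we skip the warm-up and take $\hat P=P$, $U_k=\emptyset$, $\alpha=1/(2H)$ and any anchor.

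To see why (4) can replace importance weighting, consider one state and one agent. An observation of an action played with probability $p$ stays in the surrogate for a time proportional to $1/p$. It therefore receives an inverse-probability weight in the sum over time, although $p$ is never computed. Changes of $p$ during this time create a bias, and the fading term makes the total bias optimistic.

With several states, the time until the next visit also depends on the observed successor. This is why (4) updates even and odd blocks separately: the intervening block lets the chain mix.

## Theoretical Basis of FSL

Our main result is the following.

**Theorem 1.** Under (1), for every loss sequence and every correlation among the agents, FSL satisfies

$$R_T=O\Big(\tau^{7/4}L^{5/2}\sqrt{S(1+A/m)T}+\tau^3SA(S+L)\Big).$$

When $P$ is known, it satisfies $R_T=O\big(L^{5/2}\sqrt{(\tau^{5/2}S(1+A/m)+\tau^3)T}\big)$.

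The proof has four steps:

1. We show that the anchor keeps the values bounded (Lemma 2).
2. We show that even small visiting probabilities change slowly in relative terms (Lemma 3).
3. We show that the surrogate is optimistic for a comparator and accurate for the learner (Proposition 4).
4. We construct a slowly changing comparator in the planning model (Lemma 5) and combine the bounds.

Both leading terms in Theorem 1 are upper bounds on $O(L\sqrt{\Gamma HT})$. Since $R_T\le T$, we may assume $L\sqrt{\Gamma HT}\le T/(100C_1)$. Then $\lambda\le\rho\le C_1\eta\Gamma\le1/100$.

Let $\mathcal F_k$ be the history at the start of block $k-1$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$. The quantities $K,U_k,\hat\ell_k,V_k,\pi_k,\pi_{k+1}$ are $\mathcal F_k$-measurable. We write $\mu_k=\mu^{\pi_k}$.

The symbol $\mathrm{negl}$ denotes a term whose expected absolute value is at most $(\tau SATL)^c2^{-L}$ for an absolute constant $c$. We fix $C_1$ first, and then take $C_0$ so large that these terms contribute $O(1)$ in total.

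### Step 1: The anchor bounds the values

Call the model *accurate* if every row estimated so far satisfies $\|\hat P_z-P_z\|_1\le1/B$.

**Lemma 2.** The model is accurate at all times with probability at least $1-SAe^{-L}$. The warm-up has expected length $O(\tau^3SA(S+L))$. Whenever the model is accurate, (2) has a solution with $0\le V_k\le B$.

The proof is in the Appendix. All quantities below are polynomially bounded, so inaccurate models contribute only $\mathrm{negl}$.

### Step 2: Visiting probabilities drift slowly

**Lemma 3.** For every $k\ge0$ and every pair $z$,

$$|\mu_{k+1}(z)-\mu_k(z)|\le8\lambda\mu_k(z)+\mathrm{negl}.$$

For $t$ in block $k+1$, the same holds with $\Pr(z_{t,i}=z\mid\mathcal F_{k+1})$ in place of $\mu_{k+1}(z)$. The negligible terms here are deterministic.

The ratio of two visiting probabilities is the mean likelihood ratio of the path leading to the visit. This is a finite-difference form of the backward-probability gradient formula of Nakashima and Kobayashi (2024), with the indicator of the visit in place of fitness. In the Appendix, we bound this ratio by martingale concentration.

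Define the update rate $W_k(z)=\alpha Hm\,\omega_k(z)\mu_k(z)$, which is used only in the analysis. By (3), $|\pi_{k+1}-\pi_k|\le O(\lambda)\pi_k+\gamma$. For large $C_0$, the deterministic negligible terms are below $\lambda^2$. Hence, for $t$ in block $k$,

$$\begin{gathered}\omega_{k+2}=(1+O(\lambda))\,\omega_k,\qquad W_{k+2}+\rho=(1+O(\lambda))(W_k+\rho),\\ \Pr(z_{t,i}=z\mid\mathcal F_k)=(1+O(\lambda))\,\mu_k(z)+\mathrm{negl}.\end{gathered} \tag{5}$$

The constants in (5) do not depend on $C_0$ or $C_1$.

### Step 3: Fading gives implicit importance weighting

Let $\bar\ell_k$ be the average of the losses in block $k$, and define

$$\bar y_k(z)=\mathbf 1\{z\notin U_k\}\big(\bar\ell_k(z)+(P_z-\hat P_z)V_k\big).$$

For an accurate model, $\bar y_k\in[-1/2,3/2]$.

**Proposition 4.** Let $w_k$ be $\mathcal F_k$-measurable distributions on pairs with $\sum_k\|w_{k+1}-w_k\|_1\le2\ln T$. Then

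$$\mathbb E\sum_{k=1}^K\langle w_k,\hat\ell_k-\bar y_k\rangle\le O\Big(\frac L\rho+\frac{\lambda T}H\Big), \tag{6}$$

$$\mathbb E\sum_{k=1}^K\langle\mu_k,\bar y_k-\hat\ell_k\rangle\le O\Big(r+\frac{\rho rT}H\Big). \tag{7}$$

The proof, given in the Appendix, uses the potential $\hat\ell_k/(W_k+\rho)$. Neither bound contains a ratio $w_k/\mu_k$, so no minimum stationary probability is needed. Moreover, $\bar y_k$ includes the model error, so the accuracy of $\hat P$ need not improve with $T$.

### Step 4: Comparison with the best policy

Let $\pi^*$ be the best policy and put $g_k^*=\langle\mu^{\pi^*},\bar\ell_k\rangle$. Let $P^\circ_{k,z}$ equal $P_z$ outside $U_k$ and $\delta_{x_\circ}$ on $U_k$. A function of states is regarded as a function of pairs through the state coordinate.

**Lemma 5.** There are $\mathcal F_k$-measurable distributions $w_k$ with $\sum_k\|w_{k+1}-w_k\|_1\le2\ln T$ such that

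$$\langle w_k,P^\circ_kV_k-V_k\rangle\le\frac BT,\qquad \langle w_k,\bar\ell_k\mathbf 1_{U_k^c}-2\tau\mathbf 1_{U_k}\rangle\le g_k^*+\frac{2\tau}T.$$

We obtain $w_k$ by running $\pi^*$ from the anchor until it takes an unknown pair. This run only gets longer as $U_k$ shrinks, which bounds the variation even though $U_k$ may change $SA$ times. The details are in the Appendix.

For such weights, summation by parts gives, for $d\in\{1,2\}$,

$$\Big|\sum_{k=1}^K\langle w_k,f_{k+d}-f_k\rangle\Big|\le d(2+2\ln T)\max_k\|f_k\|_\infty. \tag{8}$$

*Proof of Theorem 1.* We first compare the learner with $g_k$. Average (2) under $\mu_k$, and use $\langle\mu_k,\Delta_k\rangle=0$ and $\langle\mu_k,PV_k-V_k\rangle=0$. This gives $g_k=\langle\mu_k,c_k+(\tilde P_k-P)V_k\rangle$, so

$$\langle\mu_k,\bar\ell_k\rangle-g_k\le\langle\mu_k,\bar y_k-\hat\ell_k\rangle+O(B)\,\mu_k(U_k). \tag{9}$$

Agent 1 takes a pair $z$ at most $n_0+2H$ times during the blocks with $z\in U_k$. By (5),

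$$H\,\mathbb E\sum_k\mu_k(U_k)=O(SA(n_0+H)). \tag{10}$$

We next compare $g_k$ with $g_k^*$. The definitions give the identity

$$c_k+\tilde P_kV_k=(\hat\ell_k-\bar y_k)+\bar\ell_k\mathbf 1_{U_k^c}-2\tau\mathbf 1_{U_k}+P_k^\circ V_k.$$

Averaging (2) under $w_k$ and applying Lemma 5, we get

$$g_k-g_k^*\le\langle w_k,\hat\ell_k-\bar y_k\rangle-\langle w_k,\Delta_k\rangle+O(B/T). \tag{11}$$

Hoeffding's lemma gives $\ln Z_k\le2\eta^2B^2$. Thus (3) implies

$$-\Delta_k\le\eta^{-1}(\ln\pi_{k+1}-\ln\pi_k)+2\eta B^2+\mathrm{negl}.$$

Since $|\ln\pi_k|\le\ln(A/\gamma)\le2L$, inequality (8) yields

$$-\sum_k\langle w_k,\Delta_k\rangle\le O\big(L^2/\eta+\eta B^2T/H\big). \tag{12}$$

It remains to return to actual losses. By (5), each agent's conditional expected loss in block $k$ is at most $H\langle\mu_k,\bar\ell_k\rangle+O(\lambda H)$. By (1), $H\sum_kg_k^*$ exceeds the expected loss of $\pi^*$ by at most $2\tau$. Block 0 and the remainder cost at most $2H$, and Lemma 2 covers the warm-up.

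Add (9) and (11), sum over $k$ and multiply by $H$. By (6), (7), (10), (12) and $\rho\ge\eta$,

$$R_T\le O\Big(\frac{HL^2}\eta+\eta\Gamma T+Hr+\tau^3SA(S+L)\Big).$$

The first two terms equal $L\sqrt{\Gamma HT}$. The third is smaller, because $Hr\le H\Gamma\le T$.

For unknown $P$, we have $\Gamma=O(\tau^{5/2}L^2S(1+A/m))$. For known $P$, we have $\Gamma=O(\tau^2+\tau^{3/2}L^2S(1+A/m))$, and the last term is absent. Substitution gives both claims. ∎

## Optimality of FSL

The following bound is proved in the Appendix.

**Theorem 6.** There are absolute constants $c,C>0$ with the following property. Let $\tau\ge4$, $S\ge3$, $A\ge2$, $m\ge1$ and $T\ge C\tau S(1+A/m)$. For every algorithm, there is an MDP satisfying (1), with shared randomness and a fixed known loss, on which

$$R_T\ge c\sqrt{\tau S(1+A/m)T}.$$

The leading term of Theorem 1 is therefore within a factor $\tilde O(\tau^{5/4})$ of the minimax regret. In particular, cooperation under shared randomness improves the worst-case rate by $\sqrt m$ until $m$ reaches $A$, and then saturates.

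## Conclusion

We showed that uniform mixing is enough for $\sqrt T$ regret in adversarial MDPs with bandit feedback. Resets, a known kernel and a minimum stationary probability are all unnecessary. FSL runs in polynomial time, and its leading regret term is optimal in $S$, $A$, $m$ and $T$ up to logarithms.

We have not determined the optimal power of $\tau$, which lies between $1/2$ and $7/4$. Our guarantee concerns expected regret against an oblivious adversary and requires an upper bound on $\tau$. Relaxing these conditions and reducing the additive term are left for future work.

## Appendix

### Proof of Lemma 2

*Accuracy.* The successive successors that agent 1 observes at $z$ are independent with law $P_z$. By Hoeffding's inequality and a union bound over subsets of states, a row is inaccurate with probability at most $2^Se^{-n_0/(2B^2)}\le e^{-L}$. A union bound over rows proves the first claim.

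*Warm-up.* For an accurate model, replacing the estimated rows by the true rows changes the law of an $n$-step path by at most $n/(2B)=1/64$ in total variation. Each round of the warm-up then takes an unknown pair with probability at least $1/64$. At most $SAn_0$ rounds can do so. The expected length is therefore at most $64nSAn_0+\mathrm{negl}$.

*Mixing of the planning model.* Fix $k$ and assume accuracy. Known rows never change, and the unknown set only shrinks. Hence, starting from $x_\circ$ under $\pi_k$, the probability of taking a pair in $U_k$ within $n$ steps is at most $1/32$ under $\tilde P_k$. It is at most $3/64$ under $P$.

From an arbitrary state, compare three $n$-step processes that use $\pi_k$:

1. The first has kernel $\tilde P_k$.
2. The second has kernel $P^\circ_k$, which uses the true rows outside $U_k$.
3. The third has kernel $P$, with one exception. If its first pair in $U_k$ occurs within the first $n/2$ steps, that transition goes to $x_\circ$.

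The first two differ by at most $1/64$ in total variation. The last two can be coupled to agree except in two cases:

- An unknown pair is taken after the exceptional transition. This has probability at most $3/64$.
- The first unknown pair occurs in the second half. By (1), the true chains from the given state and from $x_\circ$ are within $2^{-8}$ after $n/2$ transitions. So this has probability at most $3/64+2^{-8}$.

The third process ends within $2^{-8}$ of the true stationary state law, because its last $n/2$ transitions follow $P$. Thus the first ends within $7/64+2^{-7}<1/4$ of that law, from every starting state. Its $n$-step kernel $\mathsf K$ therefore satisfies $\operatorname{span}(\mathsf Kf)\le\frac12\operatorname{span}(f)$ for all $f$.

*The span.* In the planning model, the expected number of unknown pairs taken in $n$ steps is at most $\sum_{j\ge0}32^{-j}\le2$. The expected $n$-step loss $F(x)$ thus lies in $[-4n-4\tau,4n]$, and its span is at most $132\tau$.

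Let $g_k$ be the stationary loss of the planning chain. Its bias function is $\sum_{j\ge0}(\mathsf K^jF-ng_k)$. This function solves (2) and has span at most $264\tau\le B$. Subtracting its minimum completes the proof. ∎

### Proof of Lemma 3

Consider a path of between $H+1$ and $2H$ pairs from a fixed state. Suppose that it uses $\pi_{k+1}$ at a fixed set $J$ of steps and $\pi_k$ at the others. It suffices to prove the bound for the law $p$ of its last pair. The second claim is such a case, and the first follows by averaging over a stationary starting state.

Removing the uniform component in (3) changes the path law by at most $2H\gamma$. Let $\mathbb P$ be the law of the path that uses $\pi_k$ throughout. After the removal, the density with respect to $\mathbb P$ is

$$\Lambda=\frac{e^{-\eta M}}{\prod_{j\in J}Z_k(x_j)},\qquad M=\sum_{j\in J}\Delta_k(z_j).$$

Under $\mathbb P$, the terms of $M$ are martingale differences bounded by $2B$. Jensen's inequality and Hoeffding's lemma give

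$$0\le\ln Z_k\le2\eta^2B^2,\qquad \mathbb E_{\mathbb P}e^{\theta M}\le e^{4\theta^2B^2H}\quad(\theta\in\mathbb R).$$

It follows that $\mathbb E_{\mathbb P}\Lambda^2\le e^{16\lambda^2}\le2$ and $\mathbb P(|M|>6B\sqrt{HL})\le2e^{-2L}$.

Outside the latter event, $|\ln\Lambda|\le6\lambda+4\lambda^2$, so $|\Lambda-1|\le8\lambda$. On that event, we use the Cauchy–Schwarz inequality. Writing $p_0$ for the law of the last pair under $\mathbb P$, we obtain

$$|p(z)-p_0(z)|\le8\lambda p_0(z)+2e^{-L}+2H\gamma.$$

Finally, $|p_0(z)-\mu_k(z)|\le2^{-L}$ by (1). ∎

### Clipping is rarely active

**Lemma 7.** The probability that the clipping in (4) is ever active is negligible.

*Proof.* Fix $z$. For $t$ in block $k$, let $s_t$ be $\omega_k(z)$ times the number of agents taking $z$. That number is conditionally dominated by $\mathrm{Bin}(m,\pi_k(a\mid x))$. A Chernoff bound gives $\Pr(s_t>1)\le e^{-L}$.

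When $P$ is known and all $s_t\le1$, the bracket in (4) is a convex combination of $\hat\ell_k(z)$, numbers in $[0,1]$, and $-2$. This proves the claim in that case.

When $P$ is unknown, stop at the first time the model is inaccurate or $s_t>1$. Let $Y_t$ be the average observation at $z$ at time $t$, with $Y_t=0$ if there is none. Given the past and the current pairs, $Y_t$ has mean in $[-1/2,3/2]$ and lies in an interval of length $B$. This holds for any correlation among the agents.

For $\theta=4/B^2$, Hoeffding's lemma shows that both $e^{\theta s_t(Y_t-2)}$ and $e^{-\theta s_t(Y_t+2)}$ have conditional mean at most one. Apply Ville's inequality and a union bound over starting blocks. Except with negligible probability, every run of blocks $j,j+2,\dots,j'$ satisfies

$$\alpha\sum_ts_t(Y_t-2)\le\frac{\alpha L}\theta=\frac14,\qquad \alpha\sum_ts_t(Y_t+2)\ge-\frac14.$$

One update moves the surrogate by at most $\alpha H(B+5)+6\rho\le1$. An excursion above $2$ therefore starts at a value of at most $3$. During the excursion, each increment is at most $\alpha\sum_ts_t(Y_t-2)$, summed over the block, so the value stays below $4$. Excursions below $-2$ stay above $-4$ by the second inequality. A union bound over $z$ finishes the proof. ∎

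### Proof of Proposition 4

The bracket in (4) is a sum over visits, so its conditional mean depends only on the marginal law of each agent. By (5) and Lemmas 2 and 7, at every pair,

$$\mathbb E_k[\hat\ell_{k+2}-\hat\ell_k]=W_k(\bar y_k-\hat\ell_k)-\rho(\hat\ell_k+2)+O(\lambda W_k)+\mathrm{negl}. \tag{13}$$

*Proof of (6).* Put $\Phi_k=\hat\ell_k/(W_k+\rho)$. By (5) and $|\hat\ell_{k+2}|\le4$, we have

$$\Phi_{k+2}\le\frac{\hat\ell_{k+2}+C_2\lambda}{W_k+\rho}$$

for an absolute constant $C_2$ that does not depend on $C_1$. Substituting (13) gives

$$\mathbb E_k[\Phi_{k+2}-\Phi_k]\le\bar y_k-\hat\ell_k-\frac{\rho(\bar y_k+2)-C_2\lambda}{W_k+\rho}+O(\lambda)+\mathrm{negl}.$$

Choose $C_1\ge C_2$. For an accurate model, $\bar y_k+2\ge1$, so the fraction is nonnegative. Hence

$$\hat\ell_k-\bar y_k\le\mathbb E_k[\Phi_k-\Phi_{k+2}]+O(\lambda)+\mathrm{negl}.$$

Average under the $\mathcal F_k$-measurable distribution $w_k$, sum over $k$ and take expectations. Since $|\Phi_k|\le4/\rho$, inequality (8) gives (6).

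*Proof of (7).* Define

$$r_k(z)=\frac1{\alpha Hm\,\omega_k(z)}=\frac{2\pi_k(a\mid x)+L/m}{\alpha H}.$$

Then $r_kW_k=\mu_k$ and $\sum_zr_k(z)=r$. By (5), $r_{k+2}=(1+O(\lambda))r_k$. For $\Psi_k=\langle r_k,\hat\ell_k\rangle$, equation (13) therefore gives

$$\mathbb E_k[\Psi_{k+2}-\Psi_k]\ge\langle\mu_k,\bar y_k-\hat\ell_k\rangle-O(\rho r)-\mathrm{negl}.$$

Summing over $k$ and using $|\Psi_k|\le4r$ proves (7). ∎

### Proof of Lemma 5

Run an auxiliary path $z_1,z_2,\dots$ from $x_\circ$ under $\pi^*$ and the true kernel. Expectations in this proof are over this path only. Let $\sigma_k$ be the first index $j$ with $z_j\in U_k$, and define

$$v_k(z)=\mathbb E\sum_{j=1}^{\sigma_k\wedge T}\mathbf 1\{z_j=z\},\qquad N_k=\|v_k\|_1\in[1,T],\qquad w_k=\frac{v_k}{N_k}.$$

Since $U_k$ shrinks, $v_k$ is nondecreasing in every coordinate. Thus

$$\|w_{k+1}-w_k\|_1\le2\Big(1-\frac{N_k}{N_{k+1}}\Big)\le2\ln\frac{N_{k+1}}{N_k},$$

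and these bounds sum to at most $2\ln T$.

Put $p_k=\Pr(\sigma_k>T)$, and note that $N_k\ge Tp_k$. Under $P_k^\circ$, a path that takes an unknown pair returns to its starting state. Telescoping $V_k$ along the stopped path gives

$$\langle v_k,P_k^\circ V_k-V_k\rangle=\mathbb E\big[(V_k(x_{T+1})-V_k(x_\circ))\mathbf 1\{\sigma_k>T\}\big]\le Bp_k.$$

Let $h$ be the bias function of $\pi^*$ for $\bar\ell_k$. The process $\sum_{j\le u}(\bar\ell_k(z_j)-g_k^*)+h(x_{u+1})$ is a martingale in $u$, and $h$ has span at most $2\tau$. Optional stopping at $\sigma_k\wedge T$ gives $\langle v_k,\bar\ell_k\rangle\le N_kg_k^*+2\tau$. Since $v_k(U_k)=1-p_k$ and $\bar\ell_k\ge0$,

$$\langle v_k,\bar\ell_k\mathbf 1_{U_k^c}-2\tau\mathbf 1_{U_k}\rangle\le N_kg_k^*+2\tau p_k.$$

Dividing both bounds by $N_k$ proves the lemma. ∎

### Proof of Theorem 6

The construction combines a slowly exited rewarding state (Jaksch, Ortner, and Auer 2010) with a hub that has only one useful action (Lancewicki, Rosenberg, and Mansour 2022).

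*The instances.* The states are a hub, where the agents start, a good state, and $J=S-2$ decision states. Each decision state $j$ has a special action $a_j$, drawn independently and uniformly. The transitions are as follows.

- At the hub, action 1 moves to a uniform decision state with probability $1/\tau$ and otherwise stays. All other actions stay.
- At decision state $j$, action $a$ moves to the good state with probability $\frac12+\varepsilon\mathbf 1\{a=a_j\}$ and otherwise to the hub.
- The good state moves to the hub with probability $1/\tau$ and otherwise stays.

The loss is zero at the good state and one elsewhere. Set

$$m'=\min\{m,A\},\qquad \bar M=\frac T{\tau J},\qquad \varepsilon=\frac1{600}\sqrt{\frac A{m'\bar M}}.$$

The condition on $T$ gives $\bar M\ge1$ and $\varepsilon\le1/600$. Every row puts mass at least $1/\tau$ on the hub, so (1) holds.

*Reduction to special actions.* For agent 1, let $Y$ be the expected time in the good state. Let $N$ be its expected number of visits to decision states, and $G$ its expected number of special actions. Counting entries and exits gives

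$$Y\le\tau(N/2+\varepsilon G),\qquad \tau N\le T-N-Y.$$

With $\kappa=\tau/(2\tau+2)$, these imply $Y\le(\kappa T+\varepsilon\tau G)/(1+\kappa)$.

Put $q=\frac12+\varepsilon$. The policy that takes action 1 at the hub and all special actions has stationary mass $q\tau/(\tau+1+q\tau)$ at the good state. Its expected time there is within $2\tau$ of $T$ times this mass. Subtracting the bound on $Y$ yields

$$R_T\ge\frac{\varepsilon\tau}{1+\kappa}\Big(\frac T{\tau+1+q\tau}-G\Big)-2\tau. \tag{14}$$

*Bounding $G$.* Let $M_j$ count the times at which the shared successor of action 1 at the hub is $j$. In every instance, $M_j$ is binomial with mean $\bar M$, so $\mathbb EM_j^2\le2\bar M^2$. State $j$ is occupied at no more than $M_j$ times, and at most $m'$ different actions are tried there each time.

Fix the special actions at the other decision states. Let $\mathbb P_a$ be the law of the observed history when $a_j=a$, and let $\mathbb P_0$ be its law when $j$ has no special action. We have $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$, so the chain rule gives

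$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\varepsilon^2m'\bar M.$$

Let $G_{j,a}\le M_j$ count the times agent 1 takes $(j,a)$. By the Cauchy–Schwarz inequality and the bound of squared Hellinger distance by KL divergence,

$$\mathbb E_aG_{j,a}-\mathbb E_0G_{j,a}\le\sqrt{2(\mathbb E_aG_{j,a}^2+\mathbb E_0G_{j,a}^2)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}\le\bar M\sqrt{8\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}.$$

Also $\sum_a\mathbb E_0G_{j,a}\le\bar M$. Averaging over $a$ gives

$$\frac1A\sum_a\mathbb E_aG_{j,a}\le\frac{\bar M}A+\bar M\sqrt{\frac{32\varepsilon^2m'\bar M}A}\le0.51\,\bar M.$$

Summing over $j$, some instance has $G\le0.51\,T/\tau$. Since $\tau+1+q\tau\le1.76\,\tau$ and $\kappa\le1/2$, inequality (14) gives $R_T\ge\varepsilon T/30-2\tau$.

Finally, $\varepsilon T=\Omega(\sqrt{\tau S(1+A/m)T})$, and this absorbs the term $2\tau$ when $C$ is large. ∎
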